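# Maritime Path Planning With Vessel Attrition: Tight Loss Bounds With Irrational Exponents

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the contextual bandit model of maritime path planning due to Zhou *et al.*, zero feedback means that the vessel is destroyed. We study the process in which a vessel sails until this happens and is then replaced by one with an independent context from a fixed distribution. Contexts and routes lie in unit cubes of dimensions $d_C,d_O\ge1$. The loss probability obeys a Lipschitz condition, and each context has a route with loss probability at most $\eta$. For every $n$ and $\eta$, we determine the minimax number of vessels lost in $n$ voyages, up to factors depending only on the dimensions. For $\eta=0$ it is $\Theta(n^{1-1/\lambda})$, where $\lambda$ is the larger root of $\lambda^2-(d_C+d_O+1)\lambda+d_O$. This exponent is always irrational, and for $d_C=d_O=1$ it is the inverse golden ratio. As $\eta$ varies, the rate passes through infinitely many phases. For binary feedback and $\eta\le n^{-1/(d_C+d_O+1)}$, the same formula gives the minimax regret. The lower bound also limits a planner that dispatches freely from a finite random fleet. The matching algorithm knows neither $\eta$ nor the context distribution.**

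***Index Terms*—Attrition, contextual multiarmed bandit, lower bound, maritime path planning, online learning.**

## I. Introduction

Recommending routes to vessels of different types is naturally modeled as a contextual bandit problem. Zhou *et al.* [1] address it with their mission–executing–feedback (MEF) scheme, which partitions the context space and runs a tree search of the kind developed in [2], [3] in each part. They interpret zero feedback as the destruction of the vessel, and they list the unlimited supply of every vessel type among the limitations of their model. Taken together, these two remarks change the problem. A well-routed vessel keeps returning with the same context, while a badly routed one disappears. We ask how small the losses of MEF, or of any other planner, can be once this effect is included.

Write $D=d_C+d_O$. Without attrition, the minimax regret of Lipschitz contextual bandits has exponent $(D+1)/(D+2)$ [4], [5]. The exponent stated after Theorem 1 of [1] can fall below this value: with their parameter $r=0$ and $(d_C,d_O)=(8,1)$, it is $43/48<10/11$. We therefore compare with the established rates.

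When every context has a route with loss probability at most $\eta$, the best guarantee we know comes from running a small-loss algorithm [6], [7] on a grid. It is $\widetilde O(\eta n+n^{D/(D+1)})$ losses. The exponent $D/(D+1)$ cannot be improved if the context is redrawn after every voyage, as Proposition 1 confirms.

Departures caused by the learner's actions have been studied with user thresholds [8], finitely many user types [9], and a budget that can be exhausted [10]. The closest model is that of Hsieh *et al.* [11], who maximize the lifetimes of successive users with contexts under a heteroscedastic linear model. Gaucher [12] studies a finite population of arms with covariates, each usable once. To our knowledge, the Lipschitz problem with replacement on loss has not been treated.

Our contributions are as follows.

1) We construct a random ocean in which hidden channels contain narrower and safer hidden channels. Their widths follow a second-order recurrence, and its characteristic root gives the exponent (Theorem 2).
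2) We match the lower bound, with no logarithmic gap, by a tree search with $O(\log\log n)$ levels (Theorem 1). For $\eta=0$ this improves on $n^{D/(D+1)}$ by a power of $n$ in every dimension.
3) We obtain the minimax loss for all $\eta$, and the minimax regret for binary feedback and $\eta\le n^{-1/(D+1)}$ (Theorem 3).

Two ingredients have earlier sources. Nested random perturbations appear in the lower bounds of Kleinberg *et al.* [13]. Sampling random arms and keeping one while it performs well is the basic device of infinite-armed bandits [14], [15]. The new element is the interaction between scales: each level of search is paid for with the lives of nearby vessels, and there are fewer of these at each finer level.

Section II gives the model, and Section III defines the metrics and the rate. Section IV presents the algorithm, and Section V proves the lower bound. Section VI evaluates the exponents, and Section VII concludes.

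## II. System Model

### A. Ocean Subdomain

Routes are points of $\mathcal O=[0,1]^{d_O}$. A *subdomain* is a dyadic subcube of $\mathcal O$. Boundaries are assigned so that the dyadic cubes of each size form a partition. All distances use the maximum norm, and $\log$ has base 2.

### B. Vessel Context

Each vessel has a fixed context $c\in\mathcal C=[0,1]^{d_C}$. A *cell* is a dyadic subcube of $\mathcal C$. The dimensions $d_C,d_O$ are positive integers.

A voyage along route $o$ returns feedback in $[0,1]$, drawn from a law that depends only on $(o,c)$ and has mean $\mu(o,c)$. The vessel is lost if the feedback is zero. The probability of this event is the *hazard* $h(o,c)$. Always $h\le1-\mu$, with equality for binary feedback.

### C. Dispatch Workflow

The following two workflows are our formalization of attrition.

- *Sequential dispatch.* One vessel is in service at a time. The planner sees its context and chooses a route for each voyage. When the vessel is lost, the next one enters service. The contexts of the vessels are independent draws from an unknown distribution $\nu$.
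- *Free dispatch.* The planner sees a fleet of $N$ vessels with independent contexts from $\nu$. For each voyage it chooses both a surviving vessel and a route.

A policy may be randomized and may use all past observations. Until its $N$th loss, a sequential policy is a special case of a free policy.

## III. Performance Metric

### A. Loss and Regret

Let $L_n$ be the number of vessels lost in $n$ voyages of sequential dispatch. With $\mu^*(c)=\sup_o\mu(o,c)$, the regret used in [1] is

$$\mathrm{RE}_n=\mathbb E\sum_{t=1}^n\big(\mu^*(c_t)-\mu(o_t,c_t)\big).$$

### B. Lipschitz Condition

*Assumption 1 (parameter $\eta\in[0,1]$):* There is a measurable map $o^*:\mathcal C\to\mathcal O$ such that, for all $o,c,c'$,

$$h(o,c')\le\eta+\|o-o^*(c)\|+\|c-c'\|.\tag{1}$$

This follows from Assumption 2 of [1], with unit constants and a measurable optimal route, whenever $\mu^*\ge1-\eta$. Our upper bound uses only (1). Our hard instances have binary feedback and are jointly 1-Lipschitz, so they satisfy both conditions. For binary feedback, (1) gives

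$$\mathbb EL_n-\eta n\le\mathrm{RE}_n\le\mathbb EL_n.\tag{2}$$

### C. The Rate and Its Scales

Let $\lambda>\lambda'$ be the roots of $z^2-(D+1)z+d_O$, and put $\theta=1-1/\lambda$. The polynomial is positive at 0 and negative at 1. Hence

$$0<\lambda'<1,\qquad D<\lambda<D+1,\qquad\lambda(1-\lambda')=\lambda-d_O>1.$$

Since $\lambda$ is an algebraic integer but not an integer, $\theta$ is irrational. Define

$$a_0=0,\quad a_1=1,\quad a_{j+1}=(D+1)a_j-d_Oa_{j-1},\quad s_j=\sum_{i=0}^ja_i.$$

The $a_j$ increase, and $a_j/s_j\to\theta$. The rate is

$$\boxed{\ \Phi(n,\eta)=\max\Big\{n^\theta,\ \sup_{j\ge1}\big(\eta\,n^{a_j}\big)^{1/s_j}\Big\}.\ }\tag{3}$$

Both bounds use the following sequences, in which $x$ stands for the logarithm of the horizon and $\ell$ for that of the fleet size:

$$u_j=a_jx-s_j\ell,\qquad\delta_j=u_j-u_{j-1},\qquad y_j=\ell-d_Cu_j.$$

Thus $u_0=0$ and $u_1=x-\ell$. All terms are integers when $x$ and $\ell$ are.

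*Lemma 1:* For all real $x,\ell$ and all $j\ge1$,

$$\delta_{j+1}=d_O\delta_j-y_j,\tag{4}$$

$$\delta_{j+1}=\lambda'\delta_j+\lambda^j(\theta x-\ell).\tag{5}$$

*Proof:* Summing the recurrence for $a_j$ gives $s_{j+1}=(D+1)s_j-d_Os_{j-1}+1$. Hence $u_{j+1}=(D+1)u_j-d_Ou_{j-1}-\ell$, which is (4). Taking differences shows that $\delta_{j+1}-\lambda'\delta_j$ is geometric with ratio $\lambda$. Its first term is $(D-\lambda')(x-\ell)-\ell=\lambda(\theta x-\ell)$. ■

Informally, (4) expresses a balance. A cell of side $2^{-u_j}$ has about $2^{y_j}$ vessels with which to search $2^{d_O\delta_j}$ subdomains, so it succeeds with probability about $2^{-\delta_{j+1}}$. Success multiplies the lifetimes of its vessels by $2^{\delta_{j+1}}$. Every level therefore contributes about the same number of voyages.

## IV. Proposed Algorithm

### A. Algorithm Description

In this section $x=\lceil\log n\rceil$.

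**Algorithm 1 (Main loop).** For $\ell=\lfloor\theta x\rfloor+1,\lfloor\theta x\rfloor+2,\dots$, run Block$(\ell)$ 60 times, each time from scratch. Stop when $n$ voyages have been made.

Since $\ell>\theta x$, (5) gives $\delta_{j+1}<\lambda'\delta_j$. Let $k\ge0$ be the first index with $\delta_{k+1}\le1$. For fixed dimensions, $k=O(\log\log n)$. Put

$$r_j=2^{2j-u_j}\quad(0\le j\le k),\qquad N_j=768\cdot2^{\ell-j}\quad(1\le j\le k+1).$$

Then $1=r_0\ge r_1\ge\dots\ge r_k$. Cells and subdomains of *level* $j$ have side $r_j$.

**Algorithm 2 (Block$(\ell)$).** The level-0 cell keeps $\mathcal O$. Run phases $j=1,\dots,k+1$. Phase $j$ uses an independent Poisson$(N_j)$ number of vessels.

In phase $j\le k$, handle each vessel as follows, where $Q$ is its level-$j$ cell.

1) If $Q$ has no subdomain on trial, start a trial of a uniformly random level-$j$ subdomain inside the one kept by the parent of $Q$.
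2) Send the vessel to the center of the subdomain on trial until it is lost.
3) If this trial has now used $i$ vessels, and together they made fewer than $i/(12r_j)$ voyages, end the trial.

After the phase, each level-$j$ cell keeps its subdomain on trial. If it has none, it keeps a default level-$j$ subdomain inside that of its parent.

In phase $k+1$, send each vessel to the center of the subdomain kept by its level-$k$ cell until it is lost.

### B. Regret Analysis

We analyze a block vessel by vessel, without the time limit. A *lifetime* is a number of voyages, including the fatal one. We allow it to be $\infty$, in which case the rest of the block is continued only for the purpose of analysis.

*Lemma 2:* If every vessel in a level-$j$ trial has hazard at most $3r_j$, then with probability at least $1/3$ step 3 never ends the trial.

*Proof:* A lifetime $T$ with hazard $h\le3r_j$ satisfies $\mathbb Ee^{-3r_jT}=h/(e^{3r_j}-1+h)\le1/2$. The running product of the factors $2e^{-3r_jT}$ is thus a nonnegative supermartingale starting at 1. If the trial ends after $i$ vessels, the product exceeds $(2e^{-1/4})^i>3/2$. By the maximal inequality, this has probability at most $2/3$. ■

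*Lemma 3:* Under Assumption 1, if $2^\ell\ge2\Phi(n,\eta)$, then Block$(\ell)$ makes at least $n$ voyages with probability at least $1/40$.

*Proof:* The hypothesis gives $\ell>\theta x$. Since $a_j\le s_j$, it also gives $u_j\le\log(1/\eta)$, so $\eta\le r_j$. From $\delta_{i+1}\le\lambda'\delta_i$ and $\delta_1\le x/\lambda$ we obtain

$$0\le u_j\le\frac{x}{\lambda(1-\lambda')}\le x,\qquad u_{j+1}-u_1\le u_j\qquad(0\le j\le k).\tag{6}$$

In particular, $2^xr_j\ge1$.

For $1\le j\le k$, call a level-$j$ cell *light* if its $\nu$-mass is below $\tau_j=2^{j-1-d_Cu_j}$. These cells have total mass at most $\tau_jr_j^{-d_C}\le2^{-j-1}$.

Let $G_j$ be the set of contexts $c$ that lie in no light cell of any level and whose level-$j$ cell keeps a subdomain containing $o^*(c)$. Then $G_j\subseteq G_{j-1}$ and $\nu(G_0)\ge1/2$. Define the targets $p_j=\tfrac12\,8^j\,2^{u_1-u_{j+1}}$. They satisfy $p_0=1/2$ and

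$$N_jp_{j-1}=48\cdot4^j\,2^{x-u_j}\qquad(1\le j\le k+1).\tag{7}$$

Fix $1\le j\le k$, and condition on earlier phases for which $\nu(G_{j-1})\ge p_{j-1}$. Suppose cell $Q$ receives $M_Q$ vessels and starts $R_Q$ trials. By Poisson splitting, different cells evolve independently, and $M_Q$ is Poisson with mean $N_j\nu(Q)$.

A trial that uses $i$ vessels makes at least $(i-1)/(12r_j)$ voyages. Hence

$$\text{voyages in }Q\ \ge\ (M_Q-R_Q)/(12r_j).\tag{8}$$

Now let $c\in Q\cap G_{j-1}$. Each new trial draws the subdomain containing $o^*(c)$ with probability at least $2^{-d_O\delta_j}$. By (1) and Lemma 2, such a trial is never ended with probability at least $1/3$. These successes are disjoint for different trials, so

$$\mathbb P(c\in G_j)\ge\tfrac13\,2^{-d_O\delta_j}\,\mathbb ER_Q.\tag{9}$$

For the cells that are not light, put $\omega_Q=\nu(Q\cap G_{j-1})/\nu(Q)$. All sums below range over these cells. Define

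$$X=\sum_Q\omega_QM_Q,\qquad Z=\sum_Q\omega_Q(M_Q-R_Q),\qquad m=\mathbb EX=N_j\nu(G_{j-1}).$$

By (7), $m\ge48\cdot2^xr_j\ge1$. Since $0\le Z\le X$, we have $\mathbb EZ^2\le m^2+m\le2m^2$.

*Case 1: $\mathbb EZ\ge m/2$.* The Paley–Zygmund inequality gives $\mathbb P(Z\ge m/4)\ge1/32$. On this event, (8) yields at least $m/(48r_j)\ge n$ voyages.

*Case 2: $\mathbb EZ<m/2$.* Then $\sum_Q\omega_Q\mathbb ER_Q>m/2$. Consider

$$S=\tau_j\sum_Q\frac{\nu(Q\cap G_j)}{\nu(Q)}\le\nu(G_j).$$

By (9) and (4),

$$\mathbb ES\ge\tfrac16\,\tau_jN_j2^{-d_O\delta_j}p_{j-1}=64\cdot2^{-\delta_{j+1}}p_{j-1}=8p_j.$$

The terms of $S$ are independent and lie in $[0,\tau_j]$, so $\operatorname{Var}S\le\tau_j\mathbb ES$. Chebyshev's inequality and (6) give

$$\mathbb P\big(\nu(G_j)<p_j\big)\le\frac{4\tau_j}{\mathbb ES}\le\frac{\tau_j}{2p_j}=\tfrac12\,4^{-j}\,2^{u_{j+1}-u_1-d_Cu_j}\le\tfrac12\,4^{-j}.$$

*Last phase.* Suppose $\nu(G_k)\ge p_k$, and put $H=2^xr_k\ge1$. By (7) and $\delta_{k+1}\le1$, the number of vessels from $G_k$ in phase $k+1$ is Poisson with mean at least $96H$. It is at least $48H$ except with probability at most $1/24$.

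Each of these vessels has hazard at most $3r_k$. By Markov's inequality, their first $n$ voyages cause $48H$ or more losses with probability at most $1/16$. So the phase makes $n$ voyages with probability more than $1/2$.

The failure probabilities in Case 2 sum to at most $1/6$. With probability at least $5/6$, the block therefore reaches either Case 1 or a last phase with $\nu(G_k)\ge p_k$. Its success probability is at least $\frac56\cdot\frac1{32}>\frac1{40}$. ■

***Theorem 1 (Upper Bound):*** Under Assumption 1 and for every $\nu$, Algorithm 1 satisfies $\mathbb EL_n\le C\,\Phi(n,\eta)$, where $C$ is an absolute constant.

*Proof:* Let $\ell^*$ be the least integer with $2^{\ell^*}\ge2\Phi$. Since $(39/40)^{60}<1/4$, a value $\ell>\ell^*$ is reached with probability at most $4^{-(\ell-\ell^*)}$. Given that it starts, a block uses at most $768\cdot2^\ell$ vessels in expectation. Summing gives $\mathbb EL_n\le60\cdot768\cdot3\cdot2^{\ell^*}$, and $2^{\ell^*}\le4\Phi$. ■

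## V. Lower Bound

In this section $\nu$ is uniform and feedback is binary. Put $q=5^{d_C+1}$, and fix the integers

$$b=\big\lceil\log\big(4e^{11}10^{d_C}(2q)^{d_O}\big)\big\rceil,\qquad\Gamma=16b(D+1).$$

### A. Description of the Random Ocean

Take integers $0=w_0<\dots<w_k$ with steps $\Delta_j=w_j-w_{j-1}\ge b$, and a floor $\bar\eta\in[0,2^{-w_k}]$. We now write $r_j=2^{-w_j}$ for $j\le k$, and $r_{k+1}=\bar\eta$. The case $k=0$ is allowed.

For $j\le k$, each cell $Q$ of side $r_j$ receives a subdomain $B_Q$ of the same side. We call $B_Q\times Q$ a level-$j$ *channel*. The level-0 channel is $\mathcal O\times\mathcal C$.

For $j\ge1$, give $Q$ a color $\chi(Q)\in\{0,\dots,5^{d_C}-1\}$ that encodes its grid coordinates modulo 5. Divide the subdomain of its parent into cubes of side $r_j$. Among those whose relative grid coordinates are all congruent to $5\chi(Q)$ modulo $q$, list

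$$K_j=\lfloor2^{\Delta_j}/q\rfloor^{d_O}\ge(2q)^{-d_O}2^{d_O\Delta_j}$$

cubes in a fixed way. Their products with $Q$ are the *candidates* of $Q$. An independent uniform index $I_Q\in\{1,\dots,K_j\}$ selects the channel of $Q$.

The *halo* of a level-$j$ candidate is its open $2r_j$-neighborhood. Two candidates inside the same parent channel differ by at least 5 in some grid coordinate, so their halos are disjoint. Each halo also lies in the halo of the parent channel. By induction, all halos of one level are disjoint.

Let $S_j$ be the union of the level-$j$ channels, and $U_j$ the union of their halos. Put $U_0=\mathcal O\times\mathcal C$ and $U_{k+1}=\emptyset$. For $z=(o,c)$, define

$$h(z)=r_1-\sum_{j=1}^k\min\Big\{r_j-r_{j+1},\ \big(2r_j-\operatorname{dist}(z,S_j)\big)_+\Big\}.\tag{10}$$

*Lemma 4:* The function $h$ is 1-Lipschitz, and $\min_oh(o,c)=\bar\eta$ for every $c$. Moreover, $h\le r_j$ on $U_j$ and $h\ge r_{j+1}$ off $U_{j+1}$, for $0\le j\le k$.

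*Proof:* The $j$th summand vanishes off $U_j$. It equals $r_j-r_{j+1}$ within distance $r_j$ of $S_j$, hence on $U_{j+1}$. Telescoping gives the two bounds. It also gives $h=\bar\eta$ on $S_k$, which contains a route for every context.

The $j$th summand is 1-Lipschitz and is locally constant outside the closed shell $r_j\le\operatorname{dist}(z,S_j)\le2r_j$. These shells are disjoint because $S_{j+1}\subseteq S_j$ and $2r_{j+1}<r_j$. So $h$ is locally 1-Lipschitz on a convex set, hence 1-Lipschitz. ■

### B. The Cost of Finding a Channel

A vessel can visit many routes during its life, so counting visits does not limit what the planner learns. We instead simulate the feedback by questions about the indices, in such a way that every negative answer costs a vessel.

Attach an independent uniform $\xi\in[0,1]$ to each voyage. A voyage at $z$ is fatal when $\xi<h(z)$. To decide this, go through $j=1,\dots,k$ as follows.

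1) If $\xi\ge r_j$, stop.
2) If $z$ lies in the halo of no level-$j$ candidate, stop.
3) Otherwise $z$ lies in the halo of candidate $i$ of some cell $Q$. Ask whether $I_Q=i$, and stop if the answer is no.

The earlier answers locate the parent channel, so they determine the next question. They also determine the outcome of the voyage:

- After a stop in step 2 or 3, we have $z\notin U_j$. Thus $h(z)\ge r_j>\xi$, and the vessel is lost.
- After a stop in step 1, let $h_{j-1}$ denote (10) with only its first $j-1$ summands. Off $U_j$ it equals $h$, and on $U_j$ we have $h\le h_{j-1}=r_j\le\xi$. So the vessel is lost exactly when $\xi<h_{j-1}(z)$. The answers determine this value because halos are disjoint.
- If there is no stop, the answers determine $h(z)$.

Say that $Q$ is *found* if some question about $I_Q$ is answered yes. The level-0 cell counts as found. Let $M_Q$ now be the number of vessels whose context is at distance less than $2r_j$ from the level-$j$ cell $Q$.

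*Lemma 5:* Fix the contexts, all variables $\xi$, and the randomness of a free policy. For every cell $Q$ of level $j\ge1$,

$$\mathbb P(Q\text{ is found})\le\frac{M_Q}{K_j}\,\mathbb P(\text{the parent of }Q\text{ is found}).$$

*Proof:* Fix all indices except $I_Q$. Consider the run in which every question about $I_Q$ is answered no. This run does not depend on $I_Q$. It asks at most $M_Q$ such questions, since each destroys a vessel counted by $M_Q$.

No such question is asked before the parent is found, so the parent is found in this run exactly when it is found in the true run. The two runs agree until a question names $I_Q$. Hence $Q$ is found only if the parent is found and $I_Q$ lies in a fixed list of at most $M_Q$ values. ■

For integers $x,\ell$, we choose the depths by a truncated form of (4):

$$w_0=0,\qquad w_1=x-\ell,\qquad\Delta_{j+1}=d_O\Delta_j-\max\{\ell-d_Cw_j,\ b\}.\tag{11}$$

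*Lemma 6:* Suppose that (11) gives $\Delta_1,\dots,\Delta_k\ge b$ and $2^{-w_{k+1}}\le\bar\eta\le2^{-w_k}$. Let $T$ be the number of voyages that a free policy makes until a fleet of $N\le2^{\ell-b}$ vessels is exhausted. Averaged over the random ocean, $\mathbb ET\le2^x/4$.

*Proof:* Fix a vessel and its context $c$. Let $Y_i$ count the other vessels within distance $5r_i$ of $c$.

If the vessel is lost in $U_j$ with $j\ge1$, then $\xi<r_j$ on that voyage. So some level-$j$ cell at distance less than $2r_j$ from $c$ is found. There are at most $5^{d_C}$ such cells, and each level-$i$ ancestor $Q$ of one has $M_Q\le1+Y_i$. By Lemma 5,

$$\mathbb P(\text{the vessel is lost in }U_j)\le5^{d_C}\,\mathbb E\prod_{i=1}^j\frac{1+Y_i}{K_i}.\tag{12}$$

This is also true for $j=0$.

Put $m_i=N(10r_i)^{d_C}$ and $\sigma_i=\sum_{1\le v\le i}(1+m_v)^{-1}$. We use $1+Y_i\le(1+m_i)e^{Y_i/(1+m_i)}$. The balls defining the $Y_i$ are nested, and the other contexts are independent, so

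$$\mathbb E\exp\sum_{i\le j}\frac{Y_i}{1+m_i}\le\Big(1+\frac1N\sum_{i\le j}m_i\big(e^{\sigma_i}-e^{\sigma_{i-1}}\big)\Big)^N\le\exp\sum_{i\le j}\frac{m_ie^{\sigma_i}}{1+m_i}.$$

Note that $m_{i+1}\le m_i/4$. If $m_i\ge1$, then $\sigma_i\le4/3$. If $i$ is the $t$th index with $m_i<1$, then $m_i\le4^{1-t}$ and $\sigma_i\le4/3+t$. In both cases the $i$th term of the last sum is at most $e^{7/3}<11$.

By the choice of $b$ and (11),

$$\frac{e^{11}(1+m_i)}{K_i}\le\tfrac12\,2^{\max\{\ell-d_Cw_i,\,b\}-d_O\Delta_i}=\tfrac12\,2^{-\Delta_{i+1}}.$$

So the probability in (12) is at most $5^{d_C}2^{-j}2^{w_1-w_{j+1}}$.

The hazard on $U_j\setminus U_{j+1}$ is at least $2^{-w_{j+1}}$. The expected number of voyages there is thus at most $2^{w_{j+1}}$ times the expected number of losses there. Summing over vessels and levels gives

$$\mathbb ET\le2\cdot5^{d_C}N2^{w_1}\le2\cdot5^{d_C}2^{x-b}\le2^x/4.\qquad\blacksquare$$

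### C. Regret Analysis

It remains to show that (11) reaches the required floor.

*Lemma 7:* Let $n\ge2$, $x=\lfloor\log n\rfloor$, and $\bar\eta=\max\{\eta,1/(4n)\}$. There are integers $\ell$ and $k\ge0$ that satisfy the hypotheses on (11) in Lemma 6, with $2^\ell\ge2^{-2\Gamma-3}\Phi(n,\eta)$.

*Proof:* It suffices to show that $w_j$ reaches $\log(1/\bar\eta)$ by steps of size at least $b$. We then let $k+1$ be the first positive index at which it does so. By (4), $w_j=u_j$ up to and including the first $j\ge1$ with $y_j<b$.

*Case 1: $\Phi\ge2^{\Gamma+1}n^\theta$.* Here $\eta>0$, and the terms of the supremum in (3) tend to $n^\theta$. So the supremum is attained at some $J$.

Let $u_j^\circ,\delta_j^\circ$ be the sequences of Lemma 1 for the pair $(\log n,\log\Phi)$. Then $u_j^\circ\le u_J^\circ=\log(1/\eta)$ for all $j\ge0$, so $\delta_J^\circ\ge0$. By (5), a negative step is followed only by negative steps. Hence $\delta_j^\circ\ge0$ for $j\le J$.

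Take $\ell=\lfloor\log\Phi\rfloor-\Gamma\ge\theta x$. For $1\le j\le J$,

$$\delta_j=(a_j-a_{j-1})x-a_j\ell\ge\delta_j^\circ+a_j(\Gamma-1)\ge\Gamma-1.$$

By (4) and (5), $y_j\ge(d_O-\lambda')\delta_j\ge(\Gamma-1)/\lambda\ge b$. Thus $w_j=u_j$ for $j\le J$, these steps are at least $b$, and $w_J\ge u_J^\circ\ge\log(1/\bar\eta)$.

*Case 2: $\Phi<2^{\Gamma+1}n^\theta$.* Take $\ell=\lfloor\theta x\rfloor-\Gamma$. Then $\delta_1\ge x/\lambda+\Gamma$. For every $j\ge1$, (5) gives both $\delta_j\ge(\lambda')^{j-1}\delta_1$ and $\delta_j\ge\lambda^{j-1}\Gamma$. Multiplying these bounds and using $\lambda\lambda'=d_O\ge1$, we obtain

$$\delta_j^2\ge\Gamma x/\lambda\ge16bx.$$

Let $J\ge1$ be the first index with $y_J<b$. From there on, (11) gives $\Delta_{j+1}\ge\Delta_j-b$ as long as the steps remain nonnegative. Hence $\Delta_{J+i}\ge\delta_J/2\ge b$ for $0\le i\le\delta_J/(2b)$. These steps add up to at least

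$$\delta_J^2/(4b)\ge4x\ge\log(4n)\ge\log(1/\bar\eta).$$

In both cases, the chosen $\ell$ satisfies $2^\ell\ge2^{-2\Gamma-3}\Phi$. ■

***Theorem 2 (Lower Bound):*** Let $c_0=2^{-2\Gamma-3-b}$ and $1\le N\le c_0\Phi(n,\eta)$. Consider any free policy for $N$ vessels with independent uniform contexts. There is a binary-feedback instance with a 1-Lipschitz hazard, satisfying $\min_oh(o,c)=\eta$ for all $c$, on which the whole fleet is lost within $n$ voyages with probability at least $1/2$.

*Proof:* The hypothesis forces $n\ge2$. Extend the policy arbitrarily beyond $n$ voyages. By Lemmas 6 and 7 and Markov's inequality, $\mathbb P(T\le n)\ge3/4$ in the random ocean with floor $\bar\eta$.

Now subtract $\bar\eta-\eta\le1/(4n)$ from the hazard. With the same variables $\xi$, the first $n$ voyages change with probability at most $1/4$. So the fleet is still lost with probability at least $1/2$ on average over the indices, hence for some fixed choice of them. Lemma 4 gives the stated properties. ■

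***Theorem 3 (Minimax Loss and Regret):*** In sequential dispatch, take suprema over all $\nu$ and all instances satisfying Assumption 1. For all $n\ge1$ and $\eta\in[0,1]$,

$$\inf_{\text{policy}}\ \sup\ \mathbb EL_n\asymp\Phi(n,\eta).$$

If feedback is binary and $\eta\le n^{-1/(D+1)}$, then also

$$\inf_{\text{policy}}\ \sup\ \mathrm{RE}_n\asymp\Phi(n,\eta).$$

The implied constants depend only on $d_C$ and $d_O$.

*Proof:* The upper bounds follow from Theorem 1 and (2).

If $c_0\Phi\ge1$, Theorem 2 with $N=\lfloor c_0\Phi\rfloor$ gives $\mathbb EL_n\ge c_0\Phi/4$. Otherwise use the two hazards $\|o\|$ and $\|o-\mathbf 1\|$. Their sum is at least 1, so one of them gives $\mathbb EL_1\ge1/2\ge c_0\Phi/4$.

For regret, apply this loss bound to the smaller class with parameter $\eta'=\kappa\eta$, where $0<\kappa\le1$. The term $j=2$ of (3) and $\eta\le n^{-1/(D+1)}$ give

$$\Phi(n,\eta')\ge(\eta'n^{D+1})^{1/(D+2)}\ge\kappa^{-(D+1)/(D+2)}\,\eta'n.$$

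Choose $\kappa$ so that $\kappa^{(D+1)/(D+2)}=c_0/8$. Then (2) yields regret at least $c_0\Phi(n,\eta')/8\ge c_0\kappa\,\Phi(n,\eta)/8$. ■

The next statement is the usual one-level lower bound. We include it to show that the improvement over $n^{D/(D+1)}$ is caused by attrition.

*Proposition 1:* If a uniform context is redrawn after every voyage, the minimax loss for $\eta=0$ is $\Omega(n^{D/(D+1)})$.

*Proof:* Use (10) with $k=1$ and floor 0. Only voyages with $\xi<r_1$ ask questions, and each of them is fatal unless it receives a yes. The proof of Lemma 5 applies with $M_Q$ counting such voyages near $Q$. Given $\xi<r_1$, a voyage therefore receives a yes with probability at most

$$5^{d_C}\big(1+nr_1(10r_1)^{d_C}\big)/K_1.$$

This is at most $1/2$ for a dyadic $r_1$ equal to a small multiple of $n^{-1/(D+1)}$. Hence $\mathbb EL_n\ge nr_1/2$. ■

## VI. Numerical Results

This section evaluates the proved formulas. No simulation is involved.

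### A. Perfectly Safe Routes

Table I compares three regret exponents for binary feedback. The gain from attrition is largest in low dimension. The last row uses the dimensions of the experiments in [1].

**TABLE I. Regret Exponents**

| $(d_C,d_O)$ | General rewards [4], [5] | $\eta=0$, contexts redrawn | $\eta=0$, attrition |
|---|---|---|---|
| $(1,1)$ | $3/4$ | $2/3$ | $(\sqrt5-1)/2\approx0.618$ |
| $(1,2)$ | $4/5$ | $3/4$ | $1/\sqrt2\approx0.707$ |
| $(2,1)$ | $4/5$ | $3/4$ | $\sqrt3-1\approx0.732$ |
| $(8,1)$ | $10/11$ | $9/10$ | $\sqrt{24}-4\approx0.899$ |

### B. Dependence on the Unavoidable Hazard

Write $\eta=n^{-\alpha}$ and $\Phi=n^\phi$. For $\theta<\phi\le1$, (3) says that $\alpha=\max_{j\ge1}(a_j-s_j\phi)$. The $j$th increment of this sequence is $a_j(\phi_j-\phi)$, where $\phi_j=1-a_{j-1}/a_j$.

Since $a_j^2-a_{j-1}a_{j+1}=d_O^{\,j-1}>0$, the $\phi_j$ decrease strictly to $\theta$. The $j$th term of (3) therefore governs the interval $\phi\in[\phi_{j+1},\phi_j]$, and every term occurs. By (5) with $(x,\ell)=(1,\theta)$, these phases accumulate at $\alpha=(1-\theta)/(1-\lambda')=\theta/d_C$.

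For $d_C=d_O=1$, the $a_j$ are the Fibonacci numbers $1,3,8,21,\dots$, which gives Table II.

**TABLE II. Phases for $d_C=d_O=1$**

| Range of $\alpha$ | Minimax loss | Exponent at the right endpoint |
|---|---|---|
| $[0,1/3]$ | $\eta n$ | $2/3$ |
| $[1/3,1/2]$ | $(\eta n^3)^{1/4}$ | $5/8$ |
| $[1/2,4/7]$ | $(\eta n^8)^{1/12}$ | $13/21$ |
| $[4/7,3/5]$ | $(\eta n^{21})^{1/33}$ | $34/55$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $[\theta,\infty]$ | $n^\theta$ | $(\sqrt5-1)/2$ |

## VII. Conclusion and Discussion

When destroyed vessels are replaced by independent ones, no refinement of MEF or of any other planner can guarantee fewer than order $\Phi(n,\eta)$ losses under Assumption 1, and a shallow randomized tree search attains this order. By Theorem 2, and by Markov's inequality applied to Theorem 1, $\Phi(n,\eta)$ is also the order of the smallest random fleet that outlasts $n$ voyages with probability above $1/2$ in the worst case. The freedom to choose which vessel sails changes only the constant.

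Three limitations remain. For $\eta>n^{-1/(D+1)}$ the unavoidable term $\eta n$ dominates, so our results determine the loss but not the regret. The constants are not optimized, and the lower constant deteriorates quickly with the dimensions. Finally, the safest route in our construction jumps between neighboring cells. If it were required to vary continuously, a planner might follow one discovery across the context space, and we do not know the rate in that case.
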